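# How Much Label Noise Can a Learned Perturbation Radius Remove? Upper and Lower Bounds for Sharpness-Aware Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LETS method of Wang et al. updates the perturbation radius of sharpness-aware minimization (SAM) during training, and its experiments show gains under label noise. We bound such gains for binary logistic regression on data in the unit ball with margin $\gamma$, when labels are flipped with probability $p<1/2$. We study SAM started at zero, with fresh batches, a small step size, and a radius chosen before each batch. Plain SGD reaches clean error $O(p/\gamma)$. When each example receives its own perturbation, we give a rule that learns the radius from noisy validation data, knows neither $p$ nor $\gamma$, and drives the error to zero. Three-point examples show that both the changing radius and the separate perturbations are needed. If $\gamma\ln(1/p)$ is small compared with $(1-2p)^2$, every fixed per-example radius has error $\Omega(\min\{1,p/\gamma\})$ on one such example. If $b\ge2$ examples share a perturbation and $p,\gamma$ are small compared with $1/b$, another example forces error $\Omega(b^{-1}\min\{1,p/\gamma\})$ on every radius rule, even one that knows the distribution. Thus, in this range and for fixed $b\ge 2$, learning the radius improves the worst-case error of SGD by at most a constant factor.

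**Keywords:** Sharpness-Aware Minimization · Perturbation Radius · Label Noise · Lower Bounds

## 1 Introduction

Sharpness-aware minimization (SAM) [8] evaluates each gradient after moving the parameters a distance $\rho$ in the direction that increases the batch loss. The radius $\rho$ is usually fixed by grid search. Wang, Jiang, Fu and Zhang [18] instead update it at every step from validation data, and call their method LETS.

LETS does particularly well with corrupted labels. On CIFAR-10 with 40% label noise, it raises the accuracy of a ResNet-32 from 91.01% to 93.96% [18, Table 4]. The theory in [18] concerns stationarity of the training loss, so two questions remain. Can a learned radius tolerate noise that no fixed radius tolerates? How much could a better rule for learning it achieve?

We answer both questions for linear classifiers with margin $\gamma$. The answer depends on the number $b$ of examples that share one perturbation. For $b=1$, a learned radius removes uniform noise of any rate $p<1/2$. For every $b\ge2$, there are distributions on which all rules fail. Table 1 gives the bounds.

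**Table 1.** Limiting clean error with step size $T^{-1/2}$ and $T\to\infty$ steps, for the best rule on the worst distribution of margin $\gamma$. Here $\mu=1-2p$. The bound $2p/\gamma$ is attained by SGD.

| Radius and noise | Lower bound | Upper bound | Range of the lower bound |
|---|---|---|---|
| fixed, $b=1$ | $\min\{\frac12,\frac{p}{100\gamma}\}$ | $\frac{2p}{\gamma}$ | $\gamma(1+\ln\frac1p)\le10^{-4}\mu^2$ |
| learned, $b=1$ | $0$ | $0$ | all $p<\frac12$ |
| learned, $b\ge2$ | $\frac1{100b}\min\{1,\frac{p}{2000\gamma}\}$ | $\frac{2p}{\gamma}$ | $p\le\frac1{100b}$, $\gamma\le\frac1{40000b}$ |
| learned, $b=1$, class noise rates $p$ and $p+\Delta\le\frac12$ | $\min\{\frac12,\frac{\Delta}{48\gamma}\}$ | $\frac{4\Delta}{\mu\gamma}$ | $\gamma\le\frac15$ |

The paper makes three contributions.

(i) We give a radius rule for $b=1$ that reaches clean error $\varepsilon$ from $O((\mu\gamma\varepsilon)^{-2})$ examples under uniform noise.

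(ii) We separate this rule from all fixed radii at small step sizes. For constant $p$ and $\varepsilon<1/2$, a successful rule must allow $1+\rho_t$ to fall by a factor $\Omega(1/\gamma)$ during training, and a factor $O(1/\gamma)$ suffices.

(iii) We prove lower bounds against all radius rules at small step sizes, when $b\ge2$ or when the two classes have different noise rates. For $b\ge2$ and any $p>0$, the error can be arbitrarily close to one at a polynomially small margin.

**Notations.** We write $\sigma(m)=1/(1+e^{-m})$, $m_+=\max\{m,0\}$ and $m_-=\max\{-m,0\}$. Norms are Euclidean. Throughout, $p\in(0,1/2)$ and $\mu=1-2p$.

## 2 Related Work

**Choosing the Radius.** Besides LETS, recent methods adapt the radius to changes in sharpness [15] or to a loss budget [17]. Adly and Le [1] study its effect on stationarity. Randomized sharpness-aware training [19] switches at random between SAM and SGD to save computation. Our rule also switches at random, but learns the switching probability in order to cancel noise.

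**SAM and Label Noise.** The robustness of SAM to noisy labels, and the benefit of computing perturbations on few examples, were observed in [8] and studied further in [2]. The closest analysis is by Baek, Kolter and Raghunathan [3]. They show that per-example SAM shifts each margin of a linear model by $\rho\|x\|$, which gives more weight to well-classified examples. On a Gaussian model, they find that a very large fixed radius is optimal and that full-batch SAM gives no gain. We use their margin-shift formula. To our knowledge, no earlier work proves a separation between learned and fixed radii under label noise, or a lower bound under label noise for all radius rules.

**Halfspaces with Random Label Noise.** The correction that our rule implements is classical. The noise-tolerant perceptrons of Bylander [5] and Blum et al. [4] mix the mean of the misclassified examples with the mean of all examples. Our switching probability adapts their idea of choosing this mixture so that the weights grow slowly. Related corrections use unbiased losses [13], loss factorization [14] and the leaky ReLU loss [7]. Our sample bound has the order obtained, up to logarithms, by dedicated algorithms [6] (see also [10]). The new point is that the SAM radius alone can carry out the correction.

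Long and Servedio [11] showed that each convex potential in a broad class fails on some small noisy distribution. They also proved a noise threshold of order $\varepsilon\gamma$ for convex proxies under malicious noise [12]. A lower bound for convex surrogates under nonuniform noise appears in [7]. Our examples follow the design of [11], in which a few points with competing roles leave one point misclassified. Those results fix the loss before the distribution is chosen. Our radius is chosen afterwards and may change at every step, and Theorem 1 shows that this freedom can overcome their obstruction. Moreover, for $b\ge2$ the weight of an example depends on the rest of its batch, so the update is not given by a potential of its margin.

## 3 The BALM Method

Section 3.1 defines the problem. Section 3.2 gives a rule that learns the radius by **BAL**ancing **M**argins (BALM).

### 3.1 Problem Formulation

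A clean example $(x,y)$ has $\|x\|\le1$ and $y\in\{\pm1\}$. Put $z=yx$. The distribution has *margin* $\gamma$ if some unit vector $w$ satisfies $\langle w,z\rangle\ge\gamma$ almost surely. The clean error is
$$\operatorname{err}(\theta)=\mathbb P(\langle\theta,z\rangle\le0).$$
Each label is flipped independently with probability $p(x)$. The observed signed example is $\tilde z=-z$ after a flip and $\tilde z=z$ otherwise. The noise is *uniform* if $p(x)\equiv p$.

SAM with the logistic loss starts at $\theta_0=0$. At step $t$ it draws $b$ fresh independent examples and computes
$$
g=\sum_{i=1}^b\sigma(-\langle\theta_t,\tilde z_i\rangle)\tilde z_i,\qquad
u=\frac g{\|g\|},\qquad
\theta_{t+1}=\theta_t+\frac\eta b\sum_{i=1}^b\sigma(\langle\rho_tu-\theta_t,\tilde z_i\rangle)\tilde z_i. \tag{1}
$$
Here $-g/b$ is the batch gradient and $\theta_t-\rho_tu$ is the perturbed point. We set $u=0$ if $g=0$.

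A *radius rule* is any way of choosing $\rho_t\ge0$ before batch $t$ is drawn. Formally, $(\theta_t,\rho_t)$ is adapted to a filtration $(\mathcal F_t)$, and batch $t$ is independent of $\mathcal F_t$. A rule may use past batches, clean or noisy validation data, randomness, and the distribution itself. LETS with independent batches is such a rule, whatever its upper-level objective or Hessian approximation.

Our proofs use only the conditional mean of a step and the bound $\|\theta_{t+1}-\theta_t\|\le\eta$. They therefore also apply when a step averages (1) over several independent groups of $b$ examples.

The *limiting error* is $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\theta_t)$ with $\eta=T^{-1/2}$, the scaling used in the convergence theorem of [18]. The standard perceptron argument gives the following baseline.

**Proposition 1.** *Assume margin $\gamma$ and uniform noise. If $\rho_t\equiv0$, then for all $b,T\ge1$ and $\eta>0$,*
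$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\theta_t)\le\frac2\gamma\Big(p+\sqrt{\frac{1+1/\eta}T}\Big).$$

### 3.2 Learning the Radius by Balancing Margins

Let $b=1$ and let the noise be uniform. At radius zero, the mean update direction is the clean descent direction minus $p\,\mathbb Ez$. At a very large radius, every example has weight nearly one, and the mean direction is nearly $\mu\,\mathbb Ez$. Using the large radius with probability
$$q^\star=\frac p{1-p}$$
therefore cancels the noise. Since $p$ is unknown, we learn the probability from $n$ independent noisy validation examples $\tilde z^{vl}_j$. Define
$$\hat S_\pm(\theta)=\frac1n\sum_{j=1}^n\langle\theta,\tilde z_j^{vl}\rangle_\pm .$$

> **Algorithm 1 (BALM-SAM).** Input: validation set, step size $\eta$, slack $\delta>0$, number of steps $T$.
>
> Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Let $q_t$ be the largest $q\in[0,1]$ with $q\hat S_+(\theta_t)-\hat S_-(\theta_t)\le\delta\|\theta_t\|$.
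> 2. With probability $q_t$, set $\rho_t=\|\theta_t\|+1/\delta$. Otherwise set $\rho_t=0$.
> 3. Take the SAM step (1) with $b=1$.
>
> Return one of $\theta_0,\dots,\theta_{T-1}$ uniformly at random.

Each step needs one forward pass over the validation set.

**Theorem 1.** *Assume margin $\gamma$ and $p\le p(x)\le p+\Delta\le1/2$. Let $\nu\in(0,1)$ and $\delta\ge(2+\sqrt{2\ln(4/\nu)})/\sqrt n$. With probability at least $1-\nu$ over the validation set, Algorithm 1 satisfies, for all $\eta>0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\theta_t)\le\frac1{\mu\gamma}\Big(9\delta+2\sqrt{\frac{1+1/\eta}T}+4\Delta\Big).$$
*The expectation is over the training examples and the random radii.*

For uniform noise, constant $\nu$ and $\eta=1$, error $\varepsilon$ thus needs $n,T=O((\mu\gamma\varepsilon)^{-2})$. Taking $n=T$, $\nu=1/T$ and the smallest allowed $\delta$ gives limiting error at most $4\Delta/(\mu\gamma)$, which is zero for uniform noise. The radius can also be kept of order $1/\gamma$.

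**Corollary 1.** *In Theorem 1, let $\Delta=0$, $\varepsilon\in(0,1)$, $\delta=\mu\gamma\varepsilon/24$, $\eta\le1$ and $T=\lceil1/(\eta\delta^2)\rceil$. If every radius is capped at $16/(\delta\sqrt\varepsilon)$, the expected error of the output is at most $\varepsilon$, on the same event for the validation set.*

These three statements are proved in Appendix B.

## 4 Lower Bounds

**Setups.** A noisy distribution *traps* a class of radius rules *at level $\pi$* if there are $c,C>0$, depending only on the noisy distribution and $b$, such that
$$
\mathbb P\big(\operatorname{err}(\theta_t)<\pi\text{ for some }t\in[t_0,T]\big)\le C\big(e^{-ct_0}+Te^{-c/\eta}\big) \tag{2}
$$
for every rule in the class, every $\eta\in(0,1]$ and all integers $1\le t_0\le T$.

The right side tends to zero when $t_0\to\infty$ and $\eta=o(1/\log T)$. In particular, every rule in the class has limiting error at least $\pi$. Since (2) covers all iterates from $t_0$ onward simultaneously, early stopping among them does not help.

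In each example, $z$ takes three values $z_A,z_B,z_C\in\mathbb R^2$. Classifying $z_C$ correctly requires the margin of $z_A$ to be large relative to that of $z_B$. We show that the radius cannot bring this about. The proofs are in Appendix C.

### 4.1 Fixed Radii and Radii That Never Fall Far

A rule has *drop ratio* at most $D\ge1$ if $1+\rho_k\le D(1+\rho_t)$ for all $k\le t$. Fixed and nondecreasing radii have drop ratio one. Every rule with values in $[0,D-1]$ has drop ratio at most $D$.

**Theorem 2.** *Let $b=1$, let the noise be uniform, and suppose that $\gamma(D+\ln(1/p))\le10^{-4}\mu^2$. There is a distribution with margin $\gamma$ that traps all rules of drop ratio at most $D$ at level $\min\{1/2,\,p/(100\gamma)\}$.*

**Results.** For a fixed noise rate and a small enough margin, the best fixed radius does no better than chance, while BALM-SAM has limiting error zero. The bound (2) also tends to zero for the parameters of Corollary 1 as $\eta\to0$, with $t_0=\lceil\sqrt T\rceil$. Hence, for fixed $p$ and $\varepsilon<1/2$, the drop ratio needed for error $\varepsilon$ at small step sizes is $\Theta(1/\gamma)$.

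### 4.2 Shared Perturbations

**Theorem 3.** *Let $b\ge2$ and let the noise be uniform.*

*(a) If $p\le1/(100b)$ and $\gamma\le1/(40000b)$, there is a distribution with margin $\gamma$ that traps all radius rules at level*
$$\frac1{100b}\min\Big\{1,\frac p{2000\gamma}\Big\}.$$

*(b) For every $p\in(0,1/2)$ and $\varepsilon\in(0,1)$, there is a distribution with margin $2^{-25}\varepsilon^2p^8\mu^5/b^2$ that traps all radius rules at level $1-\varepsilon$.*

**Results.** Part (a) matches the SGD bound $\min\{1,2p/\gamma\}$ up to a factor $O(b)$. The obstruction is that a well-classified example contributes almost nothing to $g$, so the rest of its batch determines the perturbation. If those examples are negatively correlated with it, the perturbation raises its margin. A larger radius then lowers its weight, whereas the correction of Section 3.2 needs that weight to rise.

### 4.3 Class-Dependent Noise

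**Theorem 4.** *Let $b=1$, $\gamma\le1/5$ and $0<\Delta\le1/2-p$. Flip positive labels with probability $p+\Delta$ and negative labels with probability $p$. There is a distribution with margin $\gamma$ that traps all radius rules at level $\min\{1/2,\,\Delta/(48\gamma)\}$.*

**Results.** For $p$ bounded away from $1/2$, the limiting error $O(\min\{1,\Delta/\gamma\})$ given by Theorem 1 is therefore optimal in the worst case among all radius rules with $b=1$.

## 5 Conclusion

For linear logistic regression with a margin, a learned per-example radius can remove uniform label noise that defeats every fixed radius. In the worst case, no rule retains this guarantee once two examples share a perturbation.

The lower bounds use inputs of unequal norms and are informative only when $T\ll e^{c/\eta}$. We do not treat momentum, weight decay, multiclass problems, or radii chosen after seeing the current batch. The results do not conflict with the experiments of [18]. In a deep network the perturbation also changes the Jacobian, an effect that [3] finds important and that linear models lack.

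## Appendix A. Derivation of the Mean Update

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and define
$$\phi=\sigma(\langle\rho_tu-\theta_t,z_1\rangle),$$
where $z_1$ is the clean version of the first example in the batch. Since $\sigma(-m)=1-\sigma(m)$, the first summand in the update (1) equals $(\phi-\mathbf 1\{\text{label 1 is flipped}\})z_1$. By exchangeability,
$$\mathbb E_t[\theta_{t+1}-\theta_t]=\eta\,\mathbb E_t[(\phi-p(x_1))z_1].$$
For a three-point distribution this becomes
$$
\mathbb E_t[\theta_{t+1}-\theta_t]=\eta\sum_{j\in\{A,B,C\}}\mathbb P(z=z_j)\,\Psi_jz_j,\qquad
\Psi_j=\mathbb E_t[\phi-p(x_1)\mid z_1=z_j]\in[-1,1]. \tag{3}
$$
If $b=1$, then $u=\tilde z_1/\|z_1\|$. A point $z_j$ with flip probability $p$ then has $\Psi_j=\psi_p(\rho_t\|z_j\|,\langle\theta_t,z_j\rangle)$, where
$$\psi_p(r,m)=(1-p)\sigma(r-m)-p\,\sigma(r+m).$$

**Lemma 1.** *Let $r\ge0$.*

1. *The function $\psi_p(r,\cdot)$ is decreasing and $\frac14$-Lipschitz.*
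2. *If $m\le\frac\mu4(1+r)$, then $\psi_p(r,m)\ge\mu/4$.*
3. *If $m\ge r+\ln(4/p)$, then $\psi_p(r,m)\le-p/4$.*
4. *For $\Delta\ge0$, we have $\psi_{p+\Delta}(r,m)\le\psi_p(r,m)-\Delta$.*

*Proof.* Item 1 follows from $0<\sigma'\le1/4$.

For item 2, we may assume $m\ge0$, by item 1. We have $\psi_p(r,0)=\mu\sigma(r)\ge\mu/2$. For $0\le m\le(1+r)/4$,
$$|\partial_m\psi_p(r,m)|\le\sigma'(r-m)\le\frac1{1+r}.$$
The last inequality follows from $\sigma'\le1/4$ if $r\le3$, and from $\sigma'(r-m)\le e^{-(3r-1)/4}$ if $r>3$. Integrating gives item 2.

In item 3, $\sigma(r-m)\le p/4$ and $\sigma(r+m)\ge1/2$. Item 4 follows from $\sigma(r-m)+\sigma(r+m)\ge1$. ∎

## Appendix B. Theoretical Analysis of BALM-SAM

### B.1 Proof of Theorem 1

Let $S_\pm(\theta)=\mathbb E\langle\theta,\tilde z\rangle_\pm$.

**Claim 1:** *With probability at least $1-\nu$ over the validation set, every step satisfies $q_t\ge q^\star$ and $q_tS_+(\theta_t)-S_-(\theta_t)\le2\delta\|\theta_t\|$.*

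Each of the four functions $f(m)=\pm m_+\pm m_-$ is 1-Lipschitz and vanishes at zero. Consider
$$\sup_{\|\theta\|\le1}\Big(\frac1n\sum_jf(\langle\theta,\tilde z_j^{vl}\rangle)-\mathbb Ef(\langle\theta,\tilde z\rangle)\Big).$$
By symmetrization and contraction, its mean is at most twice the Rademacher complexity of unit-norm linear functions on the unit ball, hence at most $2/\sqrt n$ [16, Chapter 26]. Changing one example changes it by at most $2/n$. By McDiarmid's inequality, it exceeds $\delta$ with probability at most $\nu/4$.

A union bound and homogeneity show that, with probability at least $1-\nu$,
$$|\hat S_+(\theta)-S_+(\theta)|+|\hat S_-(\theta)-S_-(\theta)|\le\delta\|\theta\|\qquad\text{for all }\theta. \tag{4}$$
The second assertion follows from (4) and the definition of $q_t$.

Given $x$ with $\langle\theta,x\rangle\ne0$, the value $\langle\theta,\tilde z\rangle$ has fixed magnitude. It is negative with probability $p(x)$ or $1-p(x)$, and both are at least $p$. Hence $q^\star S_+(\theta)\le S_-(\theta)$. By (4), $q^\star$ is feasible in step 1 of the algorithm. This proves the claim.

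From now on, fix a validation set satisfying (4).

**Claim 2:** *For all $t\le T$, we have $\mathbb E\|\theta_t\|^2\le N^2$, where $N=4\eta\delta T+\sqrt{T(\eta+\eta^2)}$.*

Let $I$ indicate that the large radius is used at step $t$, and let $\tilde m=\langle\theta_t,\tilde z\rangle$. The step is $\eta\omega\tilde z$ with $\omega=\sigma(\rho_t\|z\|-\tilde m)$. We have $\sigma(-\tilde m)\le\omega\le1$, with equality on the left if $I=0$. Since $|\tilde m|\sigma(-|\tilde m|)\le1/e$, considering each sign of $\tilde m$ gives
$$\omega\tilde m\le I\tilde m_+-\tilde m_-+1/e.$$
Given $\theta_t$, the variables $I$ and $\tilde z$ are independent. Claim 1 therefore gives
$$\mathbb E\big[\|\theta_{t+1}\|^2\mid\theta_t\big]\le\|\theta_t\|^2+4\eta\delta\|\theta_t\|+\eta+\eta^2. \tag{5}$$
Put $V^2=\max_{t\le T}\mathbb E\|\theta_t\|^2$. Summing (5) yields $V^2\le4\eta\delta TV+T(\eta+\eta^2)$, so $V\le N$.

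**Claim 3:** *$\mathbb E[\langle w,\theta_{t+1}-\theta_t\rangle\mid\theta_t]\ge\eta\big(\frac{\mu\gamma}2\operatorname{err}(\theta_t)-2\Delta-\frac\delta2\big)$.*

If $I=1$, then $\omega\ge\sigma(\|z\|/\delta)$, and so
$$\|(1-\omega)\tilde z\|\le\|z\|e^{-\|z\|/\delta}\le\delta/2.$$
Write $m=\langle\theta_t,z\rangle$. Up to a vector of norm at most $\eta\delta/2$, the mean step given $\theta_t$ and the clean example is $\eta kz$, where
$$
k=q_t(1-2p(x))+(1-q_t)(\sigma(-m)-p(x))
\ge\big[q_t\mu+(1-q_t)(\sigma(-m)-p)\big]-2\Delta .
$$
The bracket is affine in $q_t\in[q^\star,1]$. It equals $\mu\sigma(-m)/(1-p)$ at $q^\star$ and $\mu$ at $1$. Thus $k\ge\mu\sigma(-m)-2\Delta$. The claim follows because $\gamma\le\langle w,z\rangle\le1$ and $\sigma(-m)\ge\frac12\mathbf 1\{m\le0\}$.

Finally, sum Claim 3 over $t<T$ and use $\mathbb E\langle w,\theta_T\rangle\le N$. This gives
$$\frac{\mu\gamma}{2T}\sum_{t<T}\mathbb E\operatorname{err}(\theta_t)\le\frac N{\eta T}+2\Delta+\frac\delta2,$$
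which is the stated bound. ∎

### B.2 Proof of Corollary 1

Without the cap, Theorem 1 bounds the error by $12\delta/(\mu\gamma)=\varepsilon/2$. Since $\eta T\le2/\delta^2$, we also have $N\le10/\delta$.

Inequality (5) remains valid for the process stopped when its norm first reaches $R$. The proof of Claim 2 and Markov's inequality give
$$\mathbb P\Big(\max_{t\le T}\|\theta_t\|\ge R\Big)\le N^2/R^2.$$
Take $R=10\sqrt{2/\varepsilon}/\delta$. Then $R+1/\delta\le16/(\delta\sqrt\varepsilon)$, so the cap changes the run with probability at most $\varepsilon/2$. ∎

### B.3 Proof of Proposition 1

Since $m\sigma(-m)\le1/e$ for all $m$, each step increases $\|\theta_t\|^2$ by at most $\eta+\eta^2$. The mean step is $\eta\,\mathbb E_t[(\sigma(-\langle\theta_t,z\rangle)-p)z]$. Its inner product with $w$ is at least $\eta(\frac\gamma2\operatorname{err}(\theta_t)-p)$. Sum over $t<T$ and use $\langle w,\theta_T\rangle\le\sqrt{T(\eta+\eta^2)}$. ∎

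## Appendix C. Proofs of the Lower Bounds

### C.1 A Drift Lemma

The *drift* of an adapted process $Z$ at time $t$ is $\mathbb E_t[Z_{t+1}-Z_t]/\eta$. The next lemma is a version of Hajek's exponential drift argument [9].

**Lemma 2.** *Let $\kappa,h,\eta\in(0,1]$. Let $X,Y$ be adapted, with $X_0=Y_0=0$ and increments of absolute value at most $3\eta$. Suppose that each $Z\in\{X,Y\}$ has drift at most $-\kappa$ whenever*
$$\max\{X_t,Y_t\}\le h\quad\text{and}\quad Z_t\ge-h. \tag{6}$$
*Then there are $c,C>0$, depending only on $\kappa$ and $h$, such that for all $1\le t_0\le T$,*
$$\mathbb P\big(\max\{X_t,Y_t\}\ge0\text{ for some }t\in[t_0,T]\big)\le C(e^{-ct_0}+Te^{-c/\eta}).$$

*Proof.* Put $\lambda=\kappa/(9\eta)$ and $\tau=\min\{t:\max\{X_t,Y_t\}>h\}$. For $Z\in\{X,Y\}$, let $U_t=\mathbb E[e^{\lambda Z_t}\mathbf 1\{\tau\ge t\}]$. On the event $\{\tau>t,\ Z_t\ge-h\}$, Hoeffding's lemma gives
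$$\mathbb E_te^{\lambda(Z_{t+1}-Z_t)}\le e^{-\lambda\kappa\eta+9\lambda^2\eta^2/2}=e^{-\kappa^2/18}.$$
If $Z_t<-h$, then $e^{\lambda Z_{t+1}}\le2e^{-\lambda h}$. Hence $U_{t+1}\le e^{-\kappa^2/18}U_t+2e^{-\lambda h}$, and
$$U_t\le e^{-\kappa^2t/18}+C_1e^{-\lambda h},\qquad C_1=\frac2{1-e^{-\kappa^2/18}}.$$
Markov's inequality gives
$$\mathbb P(\tau=t,\ Z_t>h)\le(1+C_1)e^{-\lambda h},\qquad\mathbb P(\tau\ge t,\ Z_t\ge0)\le U_t.$$
Sum the first bound over $1\le t\le T$ and the second over $t_0\le t\le T$, for both choices of $Z$. These events cover the event in the statement. ∎

In each proof below, $X_t<0$ and $Y_t<0$ together imply $\langle\theta_t,z_C\rangle<0$. Lemma 2 then gives a trap at level $\mathbb P(z=z_C)$. The increment bound always follows from $\|\theta_{t+1}-\theta_t\|\le\eta$, so we check only the drifts, under condition (6). For uniform noise, take $y$ to be a random sign independent of $z$, and put $x=yz$.

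### C.2 Proof of Theorem 2

Set
$$\pi=\min\Big\{\frac12,\frac p{100\gamma}\Big\},\qquad a=\frac{1-\pi}2,\qquad s=\frac\mu{64},\qquad\alpha=\frac{3\gamma}s,\qquad h=\frac\mu8 .$$
Let $K=D+\ln(1/p)>1.6$. The hypothesis gives $\alpha K\le\mu/50$, and hence $\alpha\le s$. Take
$$z_A=(1,0),\qquad z_B=(0,1),\qquad z_C=s(\alpha,-1)$$
with probabilities $a,a,\pi$. The vector $(1,\alpha/2)$ has norm at most $3/2$, and its inner product with each point is at least $s\alpha/2=3\gamma/2$. So the distribution has margin $\gamma$.

Let $M=2+\ln(4/p)$ and $R_t=\max_{k\le t}\rho_k$. Define the nondecreasing process
$$H_0=0,\qquad H_{t+1}=\min\{H_t+\eta,\ R_t+M\}.$$
Write $\theta_t=(v_1,v_2)$, and put $X_t=v_1-H_t$ and $Y_t=\alpha H_t-v_2$. If both are negative, then $\alpha v_1<v_2$, so $z_C$ is misclassified.

**Claim 1:** *The drift of $X$ is at most $-p/32$.*

By (3), the drift of $v_1$ is at most $a\Psi_A+3\pi\gamma\le a\Psi_A+0.03p$, where $1/4\le a\le1/2$. If $H_{t+1}=H_t+\eta$, the drift of $X$ is therefore at most $-1/4$.

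Otherwise $H_t>R_t+M-1$, and $X_t\ge-h$ gives $v_1\ge\rho_t+\ln(4/p)$. Lemma 1(3) gives $\Psi_A\le-p/4$. The drift is at most $-p/16+0.03p\le-p/32$.

**Claim 2:** *The drift of $Y$ is at most $-\mu/32$.*

The bound on the drop ratio gives
$$H_t\le R_t+M\le(D+M-1)(1+\rho_t)\le3K(1+\rho_t).$$
Thus $\alpha H_t\le h(1+\rho_t)$, and $Y_t\ge-h$ implies $v_2\le\frac\mu4(1+\rho_t)$. Lemma 1(2) gives $\Psi_B\ge\mu/4$. The drift is at most $\alpha-\mu/16+s\le-\mu/32$.

Lemma 2 applies with $\kappa=p\mu/32$. ∎

### C.3 Proof of Theorem 3(a)

Set
$$a=\frac1{100b},\qquad\pi=a\min\Big\{1,\frac p{2000\gamma}\Big\},\qquad r=\frac a{2(1-a-\pi)}\in\Big[\frac a2,a\Big],\qquad\alpha=\frac1{50}.$$
By hypothesis, $p\le a\le1/200$ and $\gamma\le a/400$. Choose unit vectors $f_1,f_2\in\mathbb R^2$ with $\langle f_1,f_2\rangle=-\alpha$. Take
$$z_A=f_1,\qquad z_B=rf_2,\qquad z_C=200\gamma(\alpha f_1-f_2)$$
with probabilities $a,\ 1-a-\pi,\ \pi$.

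The vector whose inner products with $f_1,f_2$ are $1$ and $1/100$ has norm less than two. Its inner products with the three points are $1$, $r/100$ and $2\gamma$, all at least $2\gamma$. So the distribution has margin $\gamma$.

Write $v_i=\langle\theta_t,f_i\rangle$. Since $\pi\|z_C\|\le204\pi\gamma\le ap/8$, equation (3) gives
$$
\operatorname{drift}(v_1-v_2)\le(1+\alpha)a\Big(\Psi_A-\frac{\Psi_B}2\Big)+\frac{ap}4,\qquad
\operatorname{drift}(v_2)\ge a\Big(\frac{\Psi_B}2-\alpha\Big)-\frac{ap}8. \tag{7}
$$
Take $h=1$ and
$$H_t=\min\{2a\eta t,\ 1/a\},\qquad X_t=v_1-v_2-H_t,\qquad Y_t=H_t/40-v_2 .$$
If $X_t,Y_t<0$, then $v_2>0$ and $v_1<41v_2$, so $z_C$ is misclassified.

Let $\mathcal G$ be the event that no label in the batch is flipped and $z_2=\dots=z_b=z_B$. It is independent of $z_1$, and $\mathbb P(\mathcal G^c)\le b(p+2a)\le0.03$. Put
$$\phi^\star=\sigma(r(\rho_t-v_2)).$$
If $z_1=z_B$ and $\mathcal G$ holds, then $u=f_2$ and $\phi=\phi^\star$. Hence
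$$\Psi_B\ge0.97\phi^\star-p. \tag{8}$$

**Claim 1:** *The drift of $X$ is at most $-ap/4$.*

We always have $\Psi_A\le1-p$ and $\Psi_B\ge-p$. If $H_{t+1}=H_t+2a\eta$, then (7) bounds the drift by $1.02a+ap/4-2a\le-ap/4$.

Otherwise $H_t\ge1/a-1\ge199$. Condition (6) then gives $v_2\ge0$ and $v_1\ge v_2+1/a-2$. Therefore
$$\sigma(-v_1)\le e^{2-1/a}e^{-rv_2}\le2e^{2-1/a}\sigma(-rv_2)\le\alpha r\,\sigma(-rv_2), \tag{9}$$
where the last step uses $\alpha r\ge a/100$ and $1/a\ge200$.

Suppose $z_1=z_A$. On $\mathcal G$, inequality (9) and $b\ge2$ give
$$\langle g,z_A\rangle=\sigma(-v_1)-(b-1)\alpha r\,\sigma(-rv_2)\le0.$$
So on $\mathcal G$ we have $\phi\le\sigma(-v_1)\le0.01\phi^\star$, whatever the radius.

On $\mathcal G^c$ we use $\phi\le\sigma(\rho_t-v_2)\le2\phi^\star$. The second inequality follows from $r\le1$ if $\rho_t\le v_2$, and from $\phi^\star\ge1/2$ otherwise.

Thus $\Psi_A\le0.07\phi^\star-p$. Together with (8), this gives $\Psi_A-\Psi_B/2\le-p/2$. The claim follows from (7), since $H$ is nondecreasing.

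**Claim 2:** *The drift of $Y$ is at most $-ap/4$.*

From $Y_t\ge-1$ we obtain $v_2\le1/(40a)+1\le1/r$. Hence $\phi^\star\ge\sigma(-1)>0.268$, and (8) gives $\Psi_B\ge1/4$. By (7), the drift is at most
$$\frac a{20}-a\Big(\frac18-\frac1{50}\Big)+\frac{ap}8\le-\frac{ap}4 .$$

Lemma 2 applies with $\kappa=ap/4$. ∎

### C.4 Proof of Theorem 3(b)

Set
$$a=\frac{\varepsilon p^2\mu}{32b},\qquad s=\frac{ap^2\mu}{16},\qquad h=\frac\mu{32},\qquad\alpha=hs .$$
Then $bs\le\mu^2/8192=h^2/8$. In particular $s<10^{-3}$, so $e^{1-1/(2s)}\le s^4$. Take
$$z_A=(1/2,\alpha),\qquad z_B=(0,1),\qquad z_C=s(\alpha,-1)$$
with probabilities $a,a,1-2a$. Note that $1-2a\ge1-\varepsilon$. As in Section C.2, the vector $(1,\alpha/2)$ certifies the margin
$$\frac{s\alpha}3=\frac{\mu s^2}{96}\ge\frac{2^{-25}\varepsilon^2p^8\mu^5}{b^2}.$$

Write $\theta_t=(v_1,v_2)$, and put
$$H_t=\min\{\eta t,\ 1/s\},\qquad X_t=v_1-H_t,\qquad Y_t=4\alpha H_t-v_2 .$$
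If $X_t,Y_t<0$, then $\alpha v_1<v_2$, so $z_C$ is misclassified.

Let $\mathcal G$ be the event $z_2=\dots=z_b=z_C$. It is independent of $z_1$ and of all flips. Since $0\le\phi\le1$, conditioning on $\mathcal G$ changes each $\Psi_j$ by at most
$$\mathbb P(\mathcal G^c)\le2ab\le p^2\mu/16. \tag{10}$$
Let $m_C=\langle\theta_t,z_C\rangle$, and let $k$ count the flips among examples $2,\dots,b$. On $\mathcal G$, these examples contribute $Wz_C$ to $g$, where
$$W=(b-1-k)\sigma(-m_C)-k\,\sigma(m_C),\qquad|W|\le b .$$

**Claim 1:** *The drift of $X$ is at most $-s$.*

All three points have first coordinate in $[0,1/2]$. So if $H_{t+1}=H_t+\eta$, the drift is at most $-1/2$.

Otherwise $1/s-1\le H_t\le1/s$, and (6) gives
$$1/s-2\le v_1\le1/s+1,\qquad v_2\ge3h-4\alpha>0 .$$
Consequently
$$\sigma(-\langle\theta_t,z_A\rangle)\le e^{1-1/(2s)}\le s^4,\qquad m_C\le s(5\alpha-2h)\le-sh .$$
Suppose $z_1=z_A$ and $\mathcal G$ holds. Note that $\langle z_A,z_C\rangle=-s^2h/2$. There are three cases.

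- Label 1 is flipped. Then $\langle g,z_A\rangle\le-1/8+bs^2h/2<0$.
- Label 1 is clean and $k\le(b-1)/2$. Since $b\ge2$, we have $b-1-k\ge\max\{k,1\}$. Hence $W\ge\tanh(sh/2)\ge sh/4$, and $\langle g,z_A\rangle\le s^4-s^3h^2/8\le0$.
- Label 1 is clean and $k>(b-1)/2$. For each integer $j$ with $(b-1)/2<j\le b-1$, we have $\mathbb P(k=j)\le\frac p{1-p}\mathbb P(k=b-1-j)$. Summing gives $\mathbb P(k>(b-1)/2)\le p$. So this case has probability at most $(1-p)p$.

In the first two cases $\phi\le s^4$ for every radius. With (10), we obtain
$$\Psi_A\le(1-p)p+s^4-p+p^2\mu/16\le-p^2/2 .$$
By (3), the drift of $X$ is at most $-ap^2/4+s\le-s$.

**Claim 2:** *The drift of $Y$ is at most $-s$.*

From $Y_t\ge-h$ we obtain $v_2\le5h\le\mu/4$. Put $m=\frac\mu4(1+\rho_t)$, so that $m\ge v_2+\alpha\rho_t$. Suppose $z_1=z_B$ and $\mathcal G$ holds.

If label 1 is clean, the second coordinate of $g$ is at least $\sigma(-1/4)-bs\ge1/4$. The first has absolute value at most $bs\alpha\le\alpha/4$. Thus $\langle u,z_B\rangle\ge1-\alpha$, and $\phi\ge\sigma(\rho_t-m)$. If label 1 is flipped, $\|u\|\le1$ gives $\phi\ge\sigma(-\rho_t-m)$.

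By (10) and Lemma 1(2),
$$\Psi_B\ge\psi_p(\rho_t,m)-p^2\mu/16\ge\mu/8 .$$
The drift of $Y$ is therefore at most $4\alpha-a\mu/8+\alpha+s$. This is at most $-s$, because $5\alpha\le s$ and $a\mu/8\ge8s$.

Lemma 2 applies with $\kappa=s$. ∎

### C.5 Proof of Theorem 4

Let $\pi=\min\{1/2,\Delta/(48\gamma)\}$ and $a=(1-\pi)/2\ge1/4$. Take
$$z_A=(1,0),\qquad z_B=(0,1),\qquad z_C=3\gamma(1,-1)$$
with probabilities $a,a,\pi$ and clean labels $+1,-1,+1$, and put $x=yz$. Since $\gamma\le1/5$, all points lie in the unit ball, and $(2,1)/\sqrt5$ certifies margin $\gamma$.

Write $\theta_t=(v_1,v_2)$, and put $X_t=Y_t=v_1-v_2$ and $h=\Delta$. If $X_t<0$, then $z_C$ is misclassified. If $X_t\ge-\Delta$, items 4 and 1 of Lemma 1 give
$$\Psi_A-\Psi_B=\psi_{p+\Delta}(\rho_t,v_1)-\psi_p(\rho_t,v_2)\le-\Delta+\Delta/4 .$$
By (3), the drift of $X$ is at most $-3a\Delta/4+6\pi\gamma\le-\Delta/16$. Lemma 2 applies with $\kappa=\Delta/16$. ∎
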